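# The Value of User Participation in Differentially Private Video Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wireless video caching network, the internet service provider (ISP) knows each user's cell, the content service provider (CSP) knows each user's request, and only the user knows both. Federated schemes spend radio resources on the users so that neither provider has to disclose its records. We determine what these resources can buy when learning a cache placement.

There are $U$ users with i.i.d. records, $B\ge2$ cells with caches of size $M$, and at least $2M$ contents. Users scheduled by the ISP exchange at most $L$ bits with the providers, over confidential links that hide their identities from the CSP. All parties follow the protocol and do not collude. Each provider's view must be information-theoretically $(\varepsilon,\delta)$-differentially private in the other's records, where $\varepsilon\le1$ and $0<\delta\le(\varepsilon/B)^2$. Allowing unlimited interaction, we prove that the minimax loss in cache hit ratio is

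$$\min\left\{1,\ \frac{BM}{U\varepsilon}+\sqrt{\frac{BM}{U}}+\sqrt{\frac{BM}{L+U\varepsilon^2/\min\{B,M\}}}\right\}$$

up to a squared-logarithmic factor. For $L=0$ we determine the loss up to an absolute constant. The converse rests on an information inequality for private protocols that also have a limited non-private side channel.

## I. Introduction

Edge caching relieves the backhaul when each cache holds what the users of its own cell will request [1]. Learning such a placement requires two facts about each user: where it is and what it watches. Pervej and Molisch [2] stressed that these facts belong to different companies. The ISP treats locations as a business secret, and the CSP treats requests in the same way.

Their solution, resource-aware hierarchical federated learning (RawHFL), trains a demand predictor on user devices under delay, energy and bandwidth limits. Their analysis bounds the gradient norm of that algorithm, which leaves two questions behind the design open. Are the users needed at all, given that the providers can exchange noisy statistics over wired links? If so, how many radio bits does a given hit ratio cost?

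The second question is difficult because users can do more than report data. They can distribute keys and secret shares, with which the providers can compute on the records of users who never transmit. A converse must exclude the possibility that a few radio bits make the whole database usable.

### A. State-of-the-Art

Without privacy, the regret of learning a cache is well understood [3]. Private edge caching is surveyed in [4], and demand-private coded caching [5] hides requests from other users during delivery. Our concern is learning when two providers each hold half of every record.

This is an instance of two-party differential privacy [6], [7]. McGregor *et al.* [7] proved that the Hamming distance of two $U$-bit strings needs error of order $\sqrt U$, up to logarithms. Haitner *et al.* [8] showed that beating this bound with computational privacy implies key agreement. Minimax rates for vertically split data were recently obtained for correlation [9], linear regression [10] and covariance [11]. To our knowledge, these results allow no help from the owners of the records.

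Beimel *et al.* [12] found tasks on which a small trusted curator and many locally private users achieve together what neither achieves alone. Their model has no split records. Data *et al.* [13] bound the communication and randomness needed to compute a prescribed function securely. Our converse must cover every private way of finding an accurate placement.

### B. Our Contributions

The following results hold under Assumptions 1–3 of Section III.

- We characterize the minimax hit-ratio loss for every radio budget, within a squared-logarithmic factor when $\delta>0$ (Theorem 1). Up to logarithms, one radio bit is worth $\min\{B,M\}/\varepsilon^2$ silent users, until the accuracy of a trusted curator is reached.
- Without user participation, we find the loss within a constant factor and attain it with two messages (Theorem 2). In some networks, participation raises the attainable hit ratio from $o(1)$ to $1/2-o(1)$ (Corollary 2).
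- We prove an information inequality in which private interaction and an arbitrary side channel contribute additively, with different coefficients (Theorem 3).

The reduction to one record in Theorem 3 comes from Hadar *et al.* [14] and Liu *et al.* [15]. The use of nearly flat posteriors follows local privacy [16]. The new step is to control these posteriors when the full transcript is not private. Our protocols combine known tools, which are credited where they appear.

Section II sets up the model, Section III states the limits, Section IV gives the protocols, and Section V concludes. Complete proofs are in the supplementary material.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $U,\ B,\ C,\ M$ | Numbers of users, cells and contents; cache size |
| $L$ | Radio budget in bits |
| $P;\ p,\ q$ | Law of a record; its cell and content marginals |
| $Q,\ N$ | $\min\{B,M\}$ and $\min\{B,C\}$ |
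| $\ell,\ \lambda$ | $\ln(e\max\{1,N/M\})$ and $\log_2(2UBC/(\varepsilon\delta))$ |
| $\lesssim,\ \asymp$ | Inequality and equality up to absolute constants |

## II. System Model

### A. Network Model

User $u$ holds a record $(X_u,Y_u)\in[B]\times[C]$, consisting of its cell and its request. The ISP holds $X=(X_u)_{u\le U}$ and the CSP holds $Y=(Y_u)_{u\le U}$. Each party has independent private coins. A protocol is a finite sequence of discrete messages of two kinds.

1. *Wired messages* pass between the providers and are free. Together with any public coins, they form the transcript $\Pi$. Any part of $\Pi$ may be broadcast to the users for free.
2. *Radio packets* pass between one user and one provider, in either direction. The ISP selects the user, using anything it knows. Only the two endpoints see the payload, and the CSP is not told which user was selected. A packet costs its payload length plus $\lceil\log_2U\rceil$ address bits.

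The transcript so far determines the kind, direction and provider of the next message, and the length of each packet. A protocol has budget $L$ if its packets cost at most $L$ bits in every execution.

### B. Content Placement Model

At the end, the CSP chooses a set $S_b$ of $M$ contents for every cell $b$. As in [2], the ISP is not shown these sets. The hit ratio of $S=(S_b)$ is

$$\mathrm{hit}_P(S)=\sum_{b}\sum_{c\in S_b}P(b,c).$$

The loss of $S$ is $\max_{S'}\mathrm{hit}_P(S')-\mathrm{hit}_P(S)$. We model the learning phase only, and not what later delivery traffic may reveal.

### C. Mutual Privacy: Preliminaries

A provider's view consists of its coins and all the messages it sees. A view $V$ is $(\varepsilon,\delta)$-private in $X$ if

$$\Pr[V\in E\mid x,y]\le e^\varepsilon\Pr[V\in E\mid x',y]+\delta \tag{1}$$

for all events $E$, all $y$, and all $x,x'$ differing in one entry. Privacy in $Y$ is defined symmetrically.

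## III. Resource-Aware Private Cache Placement: Fundamental Limits

### A. The Minimax Loss

**Assumption 1** (Records). The records are i.i.d. from an arbitrary unknown $P$. Also, $U,B\ge2$ and $C\ge2M$.

**Assumption 2** (Parties). The parties follow the protocol, do not collude, and are computationally unbounded.

**Assumption 3** (Mutual privacy). The CSP's view is $(\varepsilon,\delta)$-private in $X$, and the ISP's view is $(\varepsilon,\delta)$-private in $Y$. Here $0<\varepsilon\le1$ and $0\le\delta\le(\varepsilon/B)^2$.

Let $R^*(L)$ be the infimum, over such protocols with budget $L$, of the worst-case expected loss over $P$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let*

$$\Phi(L)=\min\left\{1,\ \frac{BM}{U\varepsilon}+\sqrt{\frac{BM}{U}}+\sqrt{\frac{BM}{L+U\varepsilon^2/Q}}\right\}. \tag{2}$$

*Then $R^*(L)\gtrsim\Phi(L)$ for every $L\ge0$. If $\delta>0$, then also $R^*(L)\lesssim\lambda^2\Phi(L)$.*

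**Theorem 2.** *Under Assumptions 1–3,*

$$R^*(0)\asymp\min\left\{1,\sqrt{\frac{BMQ\ell}{U\varepsilon^2}}\right\}. \tag{3}$$

*The upper bound is attained with two wired messages and $\delta=0$.*

**Sketch of Proof.** We divide the catalog into $M$ genres and give each cell a hidden favorite in each genre. The favorites are balanced, so each provider's own records say nothing about them. Theorem 3 below bounds what the CSP can learn, and a Fano-type argument converts this into a loss. The upper bounds come from Section IV. Appendices B and C give the details. ∎

**Remark 1.** The terms $BM/(U\varepsilon)$ and $\sqrt{BM/U}$ are incurred even by a trusted curator whose output is private in $X$. The last term of (2) is the cost of having split records. Its lower bound uses only the privacy of $\Pi$, so it holds even if the scheduled users give up their privacy entirely.

Solving (2) for the resources gives the following design rule.

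**Corollary 1.** *Under Assumptions 1–3, achieving loss $r$ below an absolute constant requires $U\gtrsim BM/r^2+BM/(r\varepsilon)$, together with*

$$U\gtrsim\frac{BMQ}{r^2\varepsilon^2}\qquad\text{or}\qquad L\gtrsim\frac{BM}{r^2}.$$

*If $\delta>0$, these conditions are sufficient once their right-hand sides are multiplied by $O(\lambda^4)$.*

Thus no combination of wired interaction and user participation beats the better of the two protocols in Section IV by more than logarithmic factors.

**Corollary 2.** *Under Assumptions 1–3, let $M\ge2$, $B=C=M^2$, $U=\lceil M^{7/2}\rceil$, $\varepsilon=1$ and $\delta=B^{-2}$. With $L=U$, the loss is $O(M^{-1/4}\log^2M)$ for every $P$. With $L=0$, every protocol has expected hit ratio $O(M^{-1/2})$ on some $P$ whose optimal hit ratio is at least $1/2$.*

**Remark 2.** Both theorems extend to individual preferences. Let $Y_u$ be a probability vector on the catalog, protected as a whole, and put $P(b,c)=\mathbb E[\mathbf 1\{X_u=b\}Y_u(c)]$. The protocols first draw one request from each vector. The converses apply because point masses are a special case.

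### B. An Information Inequality With a Side Channel

Let $P$ be a law on a finite product set with positive marginals $p,q$. Define

$$T(x,y)=\frac{P(x,y)}{p(x)q(y)}-1,\qquad Tg(x)=\sum_yq(y)T(x,y)g(y),\qquad T^*f(y)=\sum_xp(x)T(x,y)f(x).$$

We measure the size of $T$ in two ways:

$$\Lambda=\max_{x,y}|T(x,y)|,\qquad \rho=\max\Big\{\sup_{\|g\|_\infty\le1}\|Tg\|_{L^2(p)},\ \sup_{\|f\|_\infty\le1}\|T^*f\|_{L^2(q)}\Big\}.$$

All information quantities are in nats.

**Theorem 3.** *Let $U$ records be i.i.d. from $P$, with $T\ge-1/2$. Let $Z=(\Pi,W)$ be discrete, with conditional law*

$$\Pr[Z=z\mid X=x,Y=y]=\varphi_z(x)\psi_z(y). \tag{4}$$

*Suppose $\Pi$ is $(\varepsilon,\delta)$-private in both $X$ and $Y$, with $\varepsilon\le1$. Let $\bar P$ denote the law obtained when the records are drawn from $p\times q$ instead. Then*

$$D(P_{ZY}\,\|\,\bar P_{ZY})\le 66\,U\varepsilon^2\rho^2+56\,\Lambda^2\big(H_P(W\mid\Pi)+U\delta\big). \tag{5}$$

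**Sketch of Proof.** A chain rule reduces the divergence to $U$ problems with one record each. Given $\Pi$, privacy keeps the posterior densities of that record close to one, and such densities detect $T$ only through $\rho$. Revealing $W$ moves the posteriors by a total relative entropy of order $H_P(W\mid\Pi)$. This movement is charged at the rate $\Lambda^2$. Appendix A gives the details. ∎

**Remark 3.** In the instances used for Theorem 1, $\rho^2$ is on average at most of order $\Lambda^2/Q$. This gap produces the exchange rate in (2). An argument that only counted disclosed information would miss it, since the same amount of information could be spent on revealing some locations exactly.

## IV. Private Cache Placement: Matching Protocols

In both protocols, the CSP forms an estimate $\hat P$ and stores in cell $b$ the $M$ contents with the largest $\hat P(b,c)$.

### A. Protocol 1: Without User Participation

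Let $\tau=\tanh(\varepsilon/2)\in[\varepsilon/3,\varepsilon]$. Randomized response $\mathrm{RR}(z)$ keeps a sign $z$ with probability $(1+\tau)/2$ and flips it otherwise. The protocol randomizes locations to estimate rare contents, and randomizes requests to estimate popular ones. It uses one-bit frequency estimates [17] and random-sign sketches [18].

***Step 1 – Initialization.*** Form three disjoint groups of $n=\lfloor U/3\rfloor$ users. From group 2, form $J=\lfloor n/n_0\rfloor$ batches of size $n_0=\lceil B/\varepsilon^2\rceil$, and put $n'=Jn_0$. Public coins give independent uniform signs $\sigma_u(b)$ and $h_j(c)$.

***Step 2 – CSP Message.*** For each user $u$ in batch $j$, the CSP sends $z_u=\mathrm{RR}(h_j(Y_u))$.

***Step 3 – ISP Message.*** For each user in group 1, the ISP sends $z_u=\mathrm{RR}(\sigma_u(X_u))$. It also sends

$$V_{bj}=\sum_{u\in\text{batch }j}z_u\mathbf 1\{X_u=b\}+\nu_{bj},$$

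where the $\nu_{bj}$ are independent integers with $\Pr[\nu_{bj}=k]\propto e^{-\varepsilon|k|/2}$.

***Step 4 – Estimation.*** The CSP computes

$$\hat P_1(b,c)=\frac1{n\tau}\sum_{u\in\text{group }1}\sigma_u(b)z_u\mathbf 1\{Y_u=c\},\qquad \hat P_2(b,c)=\frac1{n'\tau}\sum_jh_j(c)V_{bj}.$$

If $B>M$, let $\mathcal H$ be the set of contents requested at least $n/B$ times in group 3. Otherwise let $\mathcal H=\emptyset$. The CSP uses $\hat P_2$ on $\mathcal H$ and $\hat P_1$ elsewhere. It never discloses $\mathcal H$.

### B. Protocol 2: With User Participation

This protocol securely evaluates a thresholded histogram [19] on a secret sample. Two-server sparse histograms with computational security appear in [20]. Fix $1\le m\le U$ and let $\varepsilon_0=\min\{1,U\varepsilon/(2m)\}$.

***Step 1 – Client Selection.*** The ISP privately selects $m$ distinct users uniformly at random.

***Step 2 – Offloading.*** Each selected user splits its request into two uniform XOR-shares and sends one to each provider. These users also supply the random triples needed for secure evaluation (Fact 3 below).

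***Step 3 – Aggregation.*** The providers securely count the sampled (cell, content) pairs, with the ISP supplying the cells. They add independent noise of magnitude at most $\Delta\lesssim\lambda/\varepsilon_0$ to each nonzero count, as specified in Appendix C. Only the CSP receives the sorted list of pairs whose noisy count exceeds $\Delta$, together with those counts.

***Step 4 – Estimation.*** The CSP divides the listed counts by $m$ and sets $\hat P$ to zero elsewhere.

Neither protocol shows $\Pi$ to the users.

## V. Conclusion

We determined, up to logarithmic factors, how the hit ratio attainable under mutual privacy depends on the radio budget. Two providers acting alone need about $\min\{B,M\}/\varepsilon^2$ times as many users as a non-private learner. At target loss $r$, about $BM/r^2$ radio bits reduce this requirement to that of a trusted curator, and substantially fewer do not help.

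These limits are information-theoretic. Under computational privacy, oblivious transfer lets the providers emulate a curator without the users [8]. It remains open to close the factor $\lambda^2$, and to treat $\varepsilon>1$, collusion and user-initiated access.

# Supplementary Material

## Key Facts

Besides textbook inequalities, we use four published results.

**Fact 1** [21]. For a uniform permutation $\pi$ of $[s]$ and functions $F_i\ge0$,

$$\mathbb E\prod_{i=1}^sF_i(\pi(i))\le\prod_{i=1}^s\Big(\frac1s\sum_{k=1}^sF_i(k)^2\Big)^{1/2}.$$

**Fact 2** [22]. Suppose a mechanism on $m$ records is $(\varepsilon_0,\delta)$-private under replacement of one record. Run on a secret uniform $m$-subset of $U$ records, it is $(\ln(1+\gamma(e^{\varepsilon_0}-1)),\gamma\delta)$-private, where $\gamma=m/U$.

**Fact 3** [23], [24]. Suppose two parties hold XOR-shares of the input of a Boolean circuit. For each gate, they also receive fresh shares of a random triple $(a,b,ab)$, six bits in total. They can then evaluate the circuit so that only the second party obtains the output. The first party's view can be sampled exactly from its input shares, and the second's from its input shares and the output.

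**Fact 4** [25]. A fixed network of $O(m\log^2(2m))$ comparators sorts $m$ keys.

## Appendix A. Proof of Theorem 3

The first lemma follows [14]. We include its proof.

**Lemma 1.** *Let $(X,Y)$ have a positive law on a finite product set, and let $Z$ satisfy (4). Let $\bar P$ make $X,Y$ independent with the same marginals. Then*

$$D(P_{ZY}\|\bar P_{ZY})\le I(X;Y)-I(X;Y\mid Z)\le D(P_{ZX}\|\bar P_{ZX})+D(P_{ZY}\|\bar P_{ZY}).$$

*Proof.* The middle quantity equals $\mathbb E\ln\frac{P(Z|X)P(Z|Y)}{P(Z|X,Y)P(Z)}$. By (4), $\bar P(z|x)\bar P(z|y)=P(z|x,y)\bar P(z)$. Hence the middle quantity also equals

$$D(P_{ZX}\|\bar P_{ZX})+D(P_{ZY}\|\bar P_{ZY})-D(P_Z\|\bar P_Z).$$

The last divergence lies between zero and the first. ∎

**Step 1: Reduction to one record.** Put $Z_u=(Z,X_{<u},Y_{>u})$. The chain rule gives

$$I(X;Y\mid Z)=\sum_uI(X_u;Y\mid Z,X_{<u})\ge\sum_uI(X_u;Y_u\mid Z_u),$$

while $I(X;Y)=\sum_uI(X_u;Y_u)$. The law of $Z_u$ given $(x_u,y_u)$ is

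$$p(x_{<u})q(y_{>u})\Big[\sum_{x_{>u}}P(x_{>u}|y_{>u})\varphi_z(x)\Big]\Big[\sum_{y_{<u}}P(y_{<u}|x_{<u})\psi_z(y)\Big]. \tag{6}$$

This is a function of $x_u$ times a function of $y_u$.

Let $P^u$ be the law in which record $u$ alone is drawn from $p\times q$. We apply Lemma 1 first to all the records and then to each one, obtaining

$$D(P_{ZY}\|\bar P_{ZY})\le\sum_u(D_u^X+D_u^Y). \tag{7}$$

Here $D_u^Y=D(P_{Z_uY_u}\|P^u_{Z_uY_u})$, and $D^X_u$ is defined symmetrically.

**Step 2: Posteriors.** Fix $u$. From now on, posteriors and expectations refer to $P^u$. By (6), $X_u$ and $Y_u$ are independent given $Z_u$. Write their conditional laws as $fp$ and $gq$. The densities $f$ and $g$ are proportional to the two brackets in (6).

Put $O=(\Pi,X_{<u},Y)$ and $O'=(\Pi,X,Y_{>u})$. Summing the joint law over $x_{>u}$ leaves an expression that depends on $x_u$ only through $p(x_u)$ times the first bracket. So $f$ is also the posterior density of $X_u$ given $(O,W)$. Likewise, $g$ is the posterior density of $Y_u$ given $(O',W)$.

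Let $f^\circ$ and $g^\circ$ be the corresponding densities given only $O$ and only $O'$.

**Step 3: The side channel.** Define

$$\eta_u=\mathbb E\,D(fp\|f^\circ p)=I_{P^u}(X_u;W\mid O),\qquad \eta'_u=\mathbb E\,D(gq\|g^\circ q).$$

The density $dP/dP^u=1+T(X_u,Y_u)$ is at least $1/2$ and is determined by $(O,X_u)$. Therefore $P^u\le2P$, and the law of $W$ given $(O,X_u)$ is the same under $P$ and $P^u$. Mutual information is at most the average divergence to any reference law, so

$$\eta_u\le\mathbb E\,D(P_{W|O,X_u}\|P_{W|O})\le2I_P(X_u;W\mid\Pi,X_{<u},Y).$$

The chain rule, taken in reverse order for $\eta_u'$, gives

$$\sum_u\eta_u\le2H_P(W\mid\Pi),\qquad\sum_u\eta'_u\le2H_P(W\mid\Pi). \tag{8}$$

**Step 4: Privacy.** Under $P^u$, the variable $X_u$ is independent of all other inputs. By (1), the law of $O$ given $X_u=x$ and the unconditional law of $O$ are $(\varepsilon,\delta)$-indistinguishable in both directions. Their likelihood ratio is $f^\circ(x)$. Hence, for every $x$,

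$$\mathbb E(f^\circ(x)-e^\varepsilon)_+\le\delta,\qquad\mathbb E(e^{-\varepsilon}-f^\circ(x))_+\le\delta. \tag{9}$$

The same bounds hold for $g^\circ$.

Let $\tilde f$ be $f$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, and let $d(f)=\|f-\tilde f\|_{L^1(p)}$. Clipping gives the nearest function with values in this interval. So $d(f)\le\|f-f^\circ\|_{L^1(p)}+d(f^\circ)$ and $d(f^\circ)\le2$. By (9), $\mathbb E\,d(f^\circ)\le2\delta$. Pinsker's inequality then gives

$$\mathbb E\,d(f)^2\le4\eta_u+8\delta. \tag{10}$$

Next, let $w(g)=\|(g-2e^\varepsilon)_+\|_{L^1(q)}$. Pointwise,

$$(g-2e^\varepsilon)_+\le(g-2g^\circ)_++2(g^\circ-e^\varepsilon)_+.$$

Also, $(t-2)_+\le t\ln t-t+1$ for $t\ge0$. Taking $t=g/g^\circ$ and using (9), we get

$$\mathbb E\,w(g)\le\eta'_u+2\delta. \tag{11}$$

**Step 5: Combination.** The likelihood ratio of $P_{Z_uY_u}$ to $P^u_{Z_uY_u}$ is $1+T^*f(Y_u)$. Relative entropy is at most the $\chi^2$-divergence, so

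$$D_u^Y\le\mathbb E\sum_yq(y)g(y)\,(T^*f(y))^2.$$

Since $T^*1=0$, we can write $T^*f=T^*(\tilde f-1)+T^*(f-\tilde f)$. The second part is at most $\Lambda d(f)$ in absolute value.

For the first part, note that $\|\tilde f-1\|_\infty^2\le(e^\varepsilon-1)^2\le3\varepsilon^2$. Its square therefore has $q$-mean at most $3\varepsilon^2\rho^2$ and maximum at most $3\Lambda^2$. Using $g\le2e+(g-2e^\varepsilon)_+$, followed by (10) and (11),

$$\begin{aligned}D_u^Y&\le12e\,\varepsilon^2\rho^2+6\Lambda^2\,\mathbb E\,w(g)+2\Lambda^2\,\mathbb E\,d(f)^2\\&\le33\varepsilon^2\rho^2+\Lambda^2(8\eta_u+6\eta_u'+28\delta).\end{aligned}$$

The bound for $D_u^X$ exchanges $\eta_u$ and $\eta'_u$. Substituting both into (7) and applying (8) proves (5). ∎

## Appendix B. Proof of the Lower Bounds

### A. The Hard Instances

Fix $0<\alpha\le1/2$ and an integer $s$ with $2\le s\le B$ and $sM\le C$. Put $A=\lfloor B/s\rfloor$, so that $sA\ge B/2$. We use only the cells $(a,i)\in[A]\times[s]$ and the contents $(j,k)\in[M]\times[s]$, where $j$ is the genre.

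Let $\theta=(\theta_{aj})$ consist of independent uniform permutations of $[s]$. Define

$$P_\theta\big((a,i),(j,k)\big)=\frac1{sAM}\Big[\frac{1-\alpha}s+\alpha\mathbf 1\{k=\theta_{aj}(i)\}\Big].$$

Both marginals are uniform, so $\bar P$ does not depend on $\theta$. Let $\Theta$ be the matrix with entries $\mathbf 1\{k=\theta_{aj}(i)\}-1/s$. Then $T=\alpha s\Theta\ge-1/2$ and $\Lambda=\alpha(s-1)$.

Let $G$ count the triples $(a,i,j)$ for which cell $(a,i)$ stores its favorite $(j,\theta_{aj}(i))$. Storing all favorites gives hit ratio $(1-\alpha)/s+\alpha$. Therefore

$$\mathrm{hit}_{P_\theta}(S)\le\frac{1-\alpha}s+\frac{\alpha G}{sAM},\qquad\text{loss}\ge\alpha\Big(1-\frac G{sAM}\Big). \tag{12}$$

**Lemma 2.** $\mathbb E_\theta\,\rho^2\le64\alpha^2(1/A+1/M)$.

*Proof.* Fix a unit vector $v\in\mathbb R^{sA}$ and $g\in\{\pm1\}^{sM}$. Let $\bar g_j$ be the mean of $g$ on genre $j$. Then

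$$v^\top\Theta g=\sum_{a,j,i}v_{ai}\big(g_{j,\theta_{aj}(i)}-\bar g_j\big).$$

Fact 1 and Hoeffding's lemma give $\mathbb E\,e^{tv^\top\Theta g}\le e^{t^2M}$. Hence $\Pr[v^\top\Theta g>r]\le e^{-r^2/(4M)}$ for $r>0$.

The unit sphere has a $1/2$-net of at most $5^{sA}$ points, and $\|\Theta g\|_2$ is at most twice the maximum of $v^\top\Theta g$ over this net. A union bound and integration give

$$\mathbb E\max_g\|\Theta g\|_2^2\le16M(1+sA\ln5+sM\ln2)\le32Ms(A+M).$$

By convexity, the maximum over $\|g\|_\infty\le1$ is attained at a sign vector. Moreover, $\|Tg\|^2_{L^2(p)}=\alpha^2\|\Theta g\|_2^2/(sAM^2)$. So the first supremum defining $\rho$ has mean square at most $32\alpha^2(1/A+1/M)$.

Transposing exchanges $A$ and $M$ and inverts the permutations. The same bound therefore holds for the second supremum. ∎

Let $\mathcal D=\mathbb E_\theta\,D(P_{\theta,S}\|\bar P_S)$ be the average divergence between the law of the placement and its law under $\bar P$.

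**Lemma 3.** *For every $t>0$,*

$$t\,\mathbb EG\le\mathcal D+\frac{sAM}2\ln\Big(1+\frac{e^{2t}-1}s\Big). \tag{13}$$

*In particular, if $\mathcal D\le(sAM\ln s)/10$, the expected loss is at least $\alpha/5$.*

*Proof.* Fix $S$, and let $n_{bj}$ be the number of contents of genre $j$ in $S_b$. We have $\sum_jn_{bj}\le M$. By Fact 1 and the arithmetic–geometric mean inequality,

$$\mathbb E_\theta\,e^{tG}\le\prod_{b,j}\Big(1+\frac{(e^{2t}-1)n_{bj}}s\Big)^{1/2}\le\Big(1+\frac{e^{2t}-1}s\Big)^{sAM/2}.$$

Now apply the Donsker–Varadhan inequality, with the reference law under which $\theta$ and $S\sim\bar P_S$ are independent. This gives (13).

For the last claim, take $e^{2t}=s$. Since $\ln(2-1/s)\le0.6\ln s$ for every integer $s\ge2$, we obtain $\mathbb EG\le0.8\,sAM$. Then use (12). ∎

### B. Converse of Theorem 1

Take $s=2$, so that $A\ge B/3$ and $\Lambda=\alpha$. It suffices to prove each term of (2) separately, capped at one.

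**Sampling term.** Data processing gives $\mathcal D\le U\alpha^2$. Choose $\alpha^2$ as a small constant times $\min\{1,BM/U\}$ and apply Lemma 3. This proves the theorem when $U<BM$, so we now assume $U\ge BM$.

**Radio term.** Let $W$ contain the address and payload of every packet, together with the full record of every addressed user.

Given $(x,y)$, the probability of $Z=(\Pi,W)$ is a product of the following factors:

- a factor for the ISP's choices, depending on $(z,x)$;
- a factor for the CSP's choices, depending on $(z,y)$;
- factors for the public coins and the addressed users, depending on $z$ alone, because $z$ contains those users' records;
- indicators that the listed cells agree with $x$ and that the listed requests agree with $y$.

Hence (4) holds, even when users are selected adaptively. Since $\Pi$ is part of both views, it is private in both $X$ and $Y$. The conditional law of the CSP's coins, and thus of $S$, depends only on $(Z,Y)$.

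A record takes at most $2BM\le U^2$ values, so it needs at most twice as many bits as an address. Given $\Pi$, the variable $W$ thus takes at most $2^{3L}$ values. Theorem 3, Lemma 2 and $\delta\le\varepsilon^2/Q$ give

$$\mathcal D\lesssim\alpha^2\big(L+U\varepsilon^2/Q\big).$$

Choose $\alpha^2$ as a small constant times $\min\{1,BM/(L+U\varepsilon^2/Q)\}$ and apply Lemma 3.

**Privacy term.** We use a coupling, as in [26]. A record from $P_\theta$ can be generated by first drawing $a,j,k$ uniformly. With probability $\alpha$ we set $i=\theta_{aj}^{-1}(k)$, and otherwise we draw $i$ uniformly.

With the same draws, switching one permutation $\theta_{aj}$ leaves $Y$ unchanged and alters $\alpha U/(AM)$ entries of $X$ on average. By (1), each altered entry moves the law of $S$ by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. For $\alpha=\min\{1/2,AM/(4U\varepsilon)\}$, the total movement is at most $1/2$.

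Let $G_{aj}\in\{0,1,2\}$ be the contribution of $(a,j)$ to $G$. Let $G'_{aj}$ be the same count for the same $S$, with $\theta_{aj}$ switched. Averaging over the two values of $\theta_{aj}$ gives

$$\mathbb E[G_{aj}-G'_{aj}]\le\tfrac12\cdot4\cdot\tfrac12=1.$$

The cache size gives $\sum_{a,j}(G_{aj}+G'_{aj})\le2AM$. Hence $\mathbb EG\le3AM/2$, and by (12) the expected loss is at least $\alpha/4$. ∎

### C. Converse of Theorem 2 and Proof of Corollary 2

Take $s=\max\{2,\lfloor N/M\rfloor\}$. Either $s=2$ and $A\ge B/3$, or $s\le B/M$ and $A\ge M$. In both cases,

$$\min\{A,M\}\ge Q/3,\qquad s^2\delta\le2\varepsilon^2/Q,\qquad\ell\le4\ln s.$$

Since $L=0$, the variable $W$ is empty. Theorem 3 and Lemma 2 give $\mathcal D\lesssim\alpha^2U\varepsilon^2/Q$. Choose $\alpha^2$ as a small constant times $\min\{1,BMQ\ell/(U\varepsilon^2)\}$. Lemma 3 then gives the lower bound in (3).

In Corollary 2 we have $s=A=Q=M$. Take $\alpha=1/2$, so that the optimal hit ratio is at least $1/2$ and $\mathcal D\lesssim U/M$. With $t=1/2$, inequality (13) gives

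$$\frac{\mathbb EG}{sAM}\lesssim\frac1M+\frac U{M^4}\lesssim M^{-1/2}.$$

The claim for $L=0$ follows from (12). The claim for $L=U$ is the upper bound of Theorem 1. ∎

## Appendix C. Proof of the Upper Bounds

Let $\|\xi\|_{(M)}=\max_{|S|\le M}\sum_{c\in S}|\xi_c|$. Because the CSP maximizes the estimated hit ratio,

$$\text{loss}\le2\sum_b\|\hat P(b,\cdot)-P(b,\cdot)\|_{(M)}. \tag{14}$$

**Lemma 4.** *Suppose $\mathbb E\,e^{t\xi_c}\le e^{t^2v_c}$ for $|t|\le t_0$. If $v_c\le v$, $\sum_cv_c\le Nv$ and $\ell\le t_0^2v$, then $\mathbb E\|\xi\|_{(M)}\le3M\sqrt{v\ell}$.*

*Proof.* Take $t=\sqrt{\ell/v}$. By convexity,

$$\cosh\Big(\frac{t\,\mathbb E\|\xi\|_{(M)}}M\Big)-1\le\frac1M\sum_c(e^{t^2v_c}-1)\le\frac NM(e^\ell-1)\le e^{2\ell}-1.$$

Hence $t\,\mathbb E\|\xi\|_{(M)}/M\le2\ell+\ln2\le3\ell$. ∎

We also use a standard consequence of $e^x\le1+x+x^2$ for $|x|\le1$. A sum $\xi$ of independent centered terms, each bounded by $1/t_0$, satisfies $\mathbb E\,e^{t\xi}\le e^{t^2\operatorname{Var}\xi}$ for $|t|\le t_0$.

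### A. Protocol 1 and Theorem 2

**Privacy.** A request enters the ISP's view through at most one randomized response. A location enters the CSP's view through at most one randomized response or through the table $V$, never both. Changing a location changes at most two table entries, each by one. Both views are therefore $(\varepsilon,0)$-private.

**Accuracy.** We may assume that $U\varepsilon^2$ exceeds a large constant times $BMQ\ell$, since otherwise any placement satisfies (3). Then $J\ge1$, $n'\asymp n\asymp U$, $n\ge4B\ell$ and $n'\varepsilon^2\ge2B\ell$.

The estimate $\hat P_1(b,c)$ is unbiased and has variance at most $v_c=q(c)/(n\tau^2)$. Its centered terms are bounded by $2/(n\tau)$.

If $B\le M$, Cauchy–Schwarz bounds the expectation of each summand of (14) by $\sqrt{M/(n\tau^2)}$. This proves (3), because $Q=B$ and $\ell=1$.

Now let $B>M$ and fix a cell $b$. We bound the contributions of three sets of contents that cover the catalog.

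*1) Contents outside $\mathcal H$ with $q(c)\le2/B$.* Apply Lemma 4 to the errors of $\hat P_1$ on all contents with $q(c)\le2/B$, using $v=2/(Bn\tau^2)$ and $t_0=n\tau/2$. The conditions hold because $\sum_cv_c\le Nv$ and $t_0^2v=n/(2B)\ge\ell$. The expected contribution is $O\big(M\sqrt{\ell/(Bn\tau^2)}\big)$.

*2) Contents outside $\mathcal H$ with $q(c)>2/B$.* At most $N$ contents have $q(c)>2/B$. By Chernoff's bound, each is omitted from $\mathcal H$ with probability at most $e^{-nq(c)/8}$, independently of $\hat P_1$. The function $\sqrt x\,e^{-nx/8}$ decreases for $x\ge2/B$. The expected contribution is thus at most

$$Ne^{-n/(4B)}\sqrt{\frac2{Bn\tau^2}}\le M\sqrt{\frac2{Bn\tau^2}}.$$

*3) Contents in $\mathcal H$.* This set has at most $N$ elements and is independent of $\hat P_2$. The error of $\hat P_2(b,c)$ has three parts.

- The collision part is $J^{-1}\sum_j\sum_{c'\ne c}h_j(c)h_j(c')P(b,c')$. It is a weighted sum of independent signs, so its log-moment generating function is at most $t^2p(b)^2/(2J)$.
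- Given $h$, the sampling part is a sum of independent centered terms bounded by $2/(n'\tau)$. Its variance is at most $p(b)/(n'\tau^2)$.
- The noise part is $(n'\tau)^{-1}\sum_jh_j(c)\nu_{bj}$. Given $h$, it is independent of the sampling part.

For $|t|\le\varepsilon/4$, the noise satisfies

$$\mathbb E\,e^{t\nu_{bj}}=\Big(1-\frac{\cosh t-1}{\cosh(\varepsilon/2)-1}\Big)^{-1}\le e^{8t^2/\varepsilon^2}.$$

Conditioning on $h$ first, we find that the total error meets the moment condition of Lemma 4 with $t_0=n'\tau\varepsilon/4$ and variance parameter

$$\frac{p(b)^2}{2J}+\frac{p(b)}{n'\tau^2}+\frac{8J}{(n'\tau\varepsilon)^2}\ \le\ v:=\frac9{n'\tau^2}\Big(\sqrt B\,p(b)+\frac1{\sqrt B}\Big)^2.$$

Here we used $B/\varepsilon^2\le n_0\le2B/\varepsilon^2$. Since $t_0^2v\ge9n'\varepsilon^2/(16B)\ge\ell$, the expected contribution is at most $3M\sqrt{v\ell}$.

Finally, sum the three contributions over $b$, using $\sum_bp(b)=1$. The expected loss is $O\big(M\sqrt{B\ell/(U\varepsilon^2)}\big)$, which is (3) with $Q=M$. ∎

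### B. Protocol 2 and Theorem 1

**Noise.** The law proportional to $e^{-\varepsilon_0|k|/2}$ is that of a difference of two independent geometric variables. The binary digits of a geometric variable are independent, a fact also used in [27].

Let $\Delta$ be the least power of two that is at least $(2/\varepsilon_0)\ln(64/\delta)$. Keep only the lowest $\log_2\Delta=O(\lambda)$ digits of each geometric variable. This changes its law by at most $\delta/64$ in total variation. Rounding the digit probabilities to $O(\lambda)$ binary places costs at most another $\delta/64$.

The resulting noise $\nu$ satisfies $|\nu|\le\Delta$ and is within $\delta/16$ of the ideal law. Hence $\nu$ and $\nu+1$ are $(\varepsilon_0/2,\delta/2)$-indistinguishable. One sample needs $O(\lambda^2)$ gates and fair bits. Each fair bit is the XOR of one private coin from each provider.

**Radio cost.** The circuit sorts the $m$ pairs, counts each run of equal pairs, adds noise and applies the threshold. It replaces all unreported positions by a dummy symbol and sorts again.

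By Fact 4, the circuit has $O(m\lambda^3)$ gates. By Fact 3, the shares, triples and addresses cost at most $\kappa m\lambda^3$ bits for an absolute constant $\kappa$. We take

$$m=\min\{U,\lfloor L/(\kappa\lambda^3)\rfloor\}.$$

**Privacy.** A zero count plus noise would never exceed $\Delta$. So the output has the same law as a thresholded histogram with noise added to every entry. Replacing one sampled record changes at most two counts, each by one. The output is therefore $(\varepsilon_0,\delta)$-private on the sample.

Since $(m/U)(e^{\varepsilon_0}-1)\le2m\varepsilon_0/U\le\varepsilon$, Fact 2 makes the output $(\varepsilon,\delta)$-private on all the records.

The CSP's input shares are independent of the sample and of the noise. By Fact 3, its view is a randomized function of the output, and so it is private in $X$. The ISP's view can be sampled from $X$, its own selection and uniform bits, so it does not depend on $Y$.

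**Accuracy.** Suppose $m\ge1$. The sampled records are i.i.d. from $P$. By Cauchy–Schwarz, their empirical law contributes at most $2\sum_b\sqrt{Mp(b)/m}\le2\sqrt{BM/m}$ to (14) in expectation.

Noise and thresholding change each count by at most $2\Delta$. Since $1/(m\varepsilon_0)\le1/m+2/(U\varepsilon)$, the expected loss is at most a constant times

$$\sqrt{\frac{BM}m}+\frac{\lambda BM}m+\frac{\lambda BM}{U\varepsilon}.$$

The loss never exceeds one, and $\min\{1,x\}\le\sqrt x$. Substituting $m$ therefore gives

$$R^*(L)\lesssim\lambda^2\left(\sqrt{\frac{BM}L}+\sqrt{\frac{BM}U}+\frac{BM}{U\varepsilon}\right). \tag{15}$$

If $m=0$, then $L<\kappa\lambda^3$ and (15) holds trivially.

When $L>U\varepsilon^2/Q$, inequality (15) gives $R^*(L)\lesssim\lambda^2\Phi(L)$. When $L\le U\varepsilon^2/Q$, Protocol 1 gives $R^*(L)\lesssim\sqrt\ell\,\Phi(L)$, and $\ell\le\lambda$. This completes the proof of Theorem 1. ∎
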